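\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\Nm}{\mathrm{Nm}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fd}{\mathfrak{d}}

\begin{document}
\title{When Secrecy Stops Being Cheap: Finite-SNR Limits of the Wiretap MAC with Several Eavesdropping Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a real Gaussian multiple access channel with $K$ single-antenna users, a single-antenna receiver, and $E$ non-colluding eavesdroppers with $M<K$ antennas each. The gains are constant and known to all, and our results hold for almost all gains. We ask how far the secure sum capacity at power $P$ lies below its degrees-of-freedom approximation. We prove that this gap is bounded if and only if $E=1$ and $M\in\{1,K-1\}$. In all other cases its order is at least $(\log P)^{m/(m+1)}$, where $m=EM(K-M)-K+1$, and at most the same expression with $m+M-1$ in place of $m$. This gives the exact order for single-antenna eavesdroppers. We also find the exact order for one user with $K-1$ helpers against one eavesdropper with $M\ge2$ antennas. The bounded gap for $M=K-1$ is attained by a nested lattice code over a number field that changes with the SNR.
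\end{abstract}

\section{Introduction}
The Gaussian wiretap Multiple Access Channel (MAC) is a basic example of the value of structured codes for secrecy. With i.i.d.\ Gaussian codes the secure sum rate saturates as the power grows~\cite{TY}. Against one single-antenna eavesdropper, alignment gives $\frac{K-1}{K}$ secure Degrees of Freedom (DoF)~\cite{BMK}, and the optimum for almost all gains is $\frac{K(K-1)}{K(K-1)+1}$~\cite{XU}.

A DoF result leaves an unknown term of size $o(\log P)$. To reach finite SNR, Babaheidarian and Salimi~\cite{BS} turned to compute-and-forward~\cite{NG}. Their users align lattice codewords at the eavesdropper, and secrecy costs one decoded equation plus a constant, even when the eavesdropper is noiseless. A sequel attains the optimal DoF~\cite{BSP}. These schemes use the fact that each user can invert its one gain to the eavesdropper. This is impossible once a second antenna is listening. Can some other code still come within a constant of the DoF approximation?

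We answer this question for all numbers of users, eavesdroppers and eavesdropper antennas, for almost all gains. The answer is usually negative: every code loses a power of $\log P$. We determine that power exactly for several single-antenna eavesdroppers, and for one user with helpers against a multi-antenna eavesdropper. There is also an unexpected positive case. Against one eavesdropper with $K-1$ antennas, the sum rate can be brought within a constant of $\frac{K}{2K-1}\cdot\frac12\log P$ at every $P\ge1$.

Section II gives the model. Section III states the results and relates them to earlier work. Section IV proves them using three lemmas, and Section V concludes. The lemmas are proved in the Appendix.

\section{Problem Statement}
Let $K\ge2$, $1\le M<K$ and $E\ge1$. User $\ell$ sends a row vector $\x_\ell\in\R^N$ with $\|\x_\ell\|^2\le NP$, and $\x$ is the matrix with these rows. The receiver and eavesdropper $e\in\{1,\dots,E\}$ observe
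\begin{equation}
\y=\sum_{\ell=1}^K h_\ell\x_\ell+\z,\qquad \y_e=G_e\x+\z_e ,
\end{equation}
where $G_e\in\R^{M\times K}$ and all noise entries are i.i.d.\ $\mathcal N(0,1)$. The gains are fixed and known to everyone. The messages $W=(W_1,\dots,W_K)$ are independent and uniform, with rates $R_\ell$. Each user encodes its own message with private randomness.

\begin{defi}[Secure capacities]
A rate tuple is achievable if there are codes for which, as $N\to\infty$, the receiver's error probability and $\frac1N\max_e I(W;\y_e)$ tend to zero. The supremum of $\sum_\ell R_\ell$ is $C_\Sigma(P)$. The supremum of $R_1$ when the other users have no messages, and act as helpers, is $C_1(P)$.
\end{defi}

Logarithms are binary, and we write
\[
L\triangleq\tfrac12\log P,\qquad k\triangleq K-M .
\]
``Almost all'' refers to Lebesgue measure. The constants $c,C>0$, and those in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, may depend on $K,M,E$ and the gains. They never depend on $P$, $N$ or the code.

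\section{Main Results}
We first record the standard binning argument that turns a constellation into a wiretap code.

\begin{proposition}\label{bin}
Let $(V_\ell,X_\ell)$, $1\le\ell\le K$, be independent pairs with finite alphabets, where $X_\ell\in\R^{n}$ always meets the power constraint. Let $Y$ be the receiver's output. If $\lambda>I(V;G_eX)$ for all $e$, then
\begin{equation}
nC_\Sigma\ge I(V;Y)-K\lambda .
\end{equation}
If $V_2,\dots,V_K$ are constant, the bound holds for $C_1$.
\end{proposition}

\textit{Proof:} Let $\mathcal A$ maximize $I(V_{\mathcal A};Y)-|\mathcal A|\lambda$, and let users outside $\mathcal A$ send i.i.d.\ symbols. By maximality, $(\lambda,\dots,\lambda)$ lies in the MAC polymatroid of $\mathcal A$, so it is dominated by a point with sum $I(V_{\mathcal A};Y)$. Use random codebooks with rates just below that point, and give each a dummy message of rate just below $\lambda$. The leakage to eavesdropper $e$ is at most the sum over $\ell$ of the leakage of $W_\ell$ given the other users' $V$-sequences. Since $I(V_\ell;G_eX|V_j,j\ne\ell)<\lambda$, each term tends to zero by soft covering~\cite{Hay}.\hfill$\blacksquare$

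All our achievable rates come from Proposition~\ref{bin}, so they hold with strong secrecy against noiseless eavesdroppers. The converses assume only Definition~1.

\begin{theorem}\label{t1}
Let
\[
d=\frac{Kk}{Kk+M},\quad m=EMk-K+1,\quad m'=m+M-1 .
\]
For almost all gains the following hold.

(a) If $m=0$, that is, if $E=1$ and $M\in\{1,K-1\}$, then
\begin{equation}
|C_\Sigma(P)-dL|\le C\quad\text{for all }P\ge1 .
\end{equation}

(b) Otherwise, for all sufficiently large $P$,
\begin{equation}\label{main}
cL^{\frac{m}{m+1}}\le dL-C_\Sigma(P)\le CL^{\frac{m'}{m'+1}} .
\end{equation}
In particular, for $M=1$ and $E\ge2$ the gap is $\Theta(L^{m/(m+1)})$ with $m=(E-1)(K-1)$.
\end{theorem}

\begin{theorem}\label{t2}
Let $E=1$, $2\le M<K$ and $m_1=(M-1)k$. For almost all gains, as $P\to\infty$,
\begin{equation}
C_1(P)=\frac{k}{k+1}L-\Theta\Big(L^{\frac{m_1}{m_1+1}}\Big).
\end{equation}
\end{theorem}

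The number $m=(E-1)Mk+(M-1)(k-1)$ counts the eavesdropper gains that remain after row operations and scaling of the inputs. When $M\ge2$ and $m\ge1$, the two exponents in~\eqref{main} differ, and we do not determine the exact one.

\subsection*{Comparison to the prior works}
For $M=E=1$, the value $d$ is that of~\cite{XU}. Finite-SNR rates for this case appear in~\cite{BS,BSP}, and~\cite{FW} works towards a constant gap for two users. Multi-antenna eavesdroppers are treated at the DoF level in~\cite{MU}, for two users with as many antennas as the receiver. Our results concern the term after the DoF. We know of no published converse showing that this term is unbounded for a generic wiretap MAC. Unlike the X-channel approximation of~\cite{NM}, part (a) has no SNR-dependent outage set, but its constant depends on the gains and is not explicit.

Two examples show what the DoF hide. For two users and one single-antenna eavesdropper, $C_\Sigma=\frac23L+O(1)$. A second such eavesdropper gives $\frac23L-\Theta(\sqrt L)$. For three users and one two-antenna eavesdropper,
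\[
C_\Sigma=\tfrac35L+O(1),\qquad C_1=\tfrac12L-\Theta(\sqrt L),
\]
so both behaviors occur on the boundary of one capacity region.

Several tools are borrowed. The first-order converse and the alignment pattern extend those of~\cite{XU}. Monomial constellations come from~\cite{Mot}, and separating messages by their poles resembles~\cite{JSJ}. Sumset inequalities entered interference converses in~\cite{EO}, and we use the differential-entropy forms of~\cite{KM}. A polynomial penalty for limited channel diversity, for vector-space alignment only, is proved in~\cite{LO}.

The closest work to Lemma~\ref{rigid} concerns discrete entropy and rational slopes. Tao~\cite{Tao} bounded the entropy cost of a dilation by a power of its complexity, and conjectured a linear dependence for the related sum-difference exponents. A proof is announced in~\cite{TC}, which suggested to us the use of interpolation. We use no result of either paper.

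\section{Proof of Theorems 1 and 2}
Scaling the inputs by nonzero constants changes $L$ by $O(1)$. Invertible row operations on $G_e$ do not affect a noiseless eavesdropper, and they change the converse estimates below by $O(1)$. So we take $G_e=[\,I_M\mid\beta_e\,]$, with the columns of $\beta_e$ indexed by $j=M+1,\dots,K$.
\begin{itemize}
\item For Theorem~\ref{t1}, we scale the inputs so that the first row and column of $\beta_1$ consist of ones. The other entries of $\beta_1,\dots,\beta_E$ form $\alpha\in\R^m$.
\item For Theorem~\ref{t2}, we scale so that all $h_\ell=1$. The first row of $\beta_1$ is $w\in\R^k$, and its other entries form $\alpha\in\R^{m_1}$.
\end{itemize}
These changes of parameters, and those below, are rational maps of full rank almost everywhere. Hence null sets of parameters pull back to null sets of gains. We assume that all $h_\ell$ and all $M\times M$ minors of each $G_e$ are nonzero. It suffices to treat large $P$.

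For a nonzero integer polynomial $p$ with largest absolute coefficient $H$, let its \emph{size} be $\tau(p)=1+\deg p+\log H$. Mikhailov~\cite{Mik} proved that for almost every $\xi\in\R^n$ there is a $C$ with
\begin{equation}\label{type}
|p(\xi)|\ge2^{-C\tau(p)^{n+1}}\quad\text{for all such }p .
\end{equation}
For $n=0$ this is trivial.

\subsection*{Achievability by polynomial alignment}
A \emph{linear scheme} has message symbols $v_1,\dots,v_a$ and a vector $u$ of jamming symbols. Each symbol belongs to one user, who sends a fixed real linear combination of its symbols.

\begin{lemma}\label{ach}
Suppose that the gains and a linear scheme depend on parameters $\xi\in\R^n$ and $w\in\R^{n'}$, and that:

(S) Each $G_ex$ is a linear function of $u+S_e(\xi)v$, where $S_e$ is a matrix of integer polynomials.

(D) The noiseless received signal is $\sum_{i=1}^{a+b}\phi_i(w)y_i$, with rational functions $\phi_i$ linearly independent over $\R$. For $i\le a$, $y_i=p_i(\xi)v_i$ with a nonzero integer polynomial $p_i$. The other $y_i$ are combinations of the jamming symbols with coefficients in $\Z[\xi]$.

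Then for almost all $(\xi,w)$ the owners of the message symbols achieve the secure sum rate $\frac{a}{a+b}L-O(L^{n/(n+1)})$.
\end{lemma}

For Theorem~\ref{t2}, helper $\ell$ sends $u_\ell$, and user 1 sends $\sum_{j>M}w_jv_j$. The vector $G_1x$ is a linear function of
\[
u_j+v_j\ \ (j>M),\qquad u_s-\sum_j\alpha_{sj}v_j\ \ (2\le s\le M).
\]
The receiver gets $\sum_jw_jv_j+\sum_\ell u_\ell$. Lemma~\ref{ach} with $\xi=\alpha$, $a=k$ and $b=1$ gives the required rate.

For Theorem~\ref{t1}, let $\lambda_\ell(w)=\sum_{i=0}^k\ell^iw_i$ for $1\le\ell\le K$. Any $k+1$ of these forms are independent. Define $w$ by $\lambda_\ell(w)=1/h_\ell$ for $\ell\le k+1$, and put $\theta_\ell=h_\ell\lambda_\ell(w)$. Only $M-1$ of the $\theta_\ell$ differ from one. Together with $\alpha$ they form $\xi\in\R^{m'}$.

For a set $S$ of $M$ users let $\lambda_S=\prod_{i\in S}\lambda_i$. Let $D(\alpha)$ be the product of the maximal minors of all $G_e$. User $\ell$ sends
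\begin{equation}
x_\ell=\sum_{S\ni\ell}\lambda_S(w)u_{\ell,S}+D(\alpha)\sum_{S\not\ni\ell}\lambda_S(w)v_{\ell,S}.
\end{equation}
Each direction $\lambda_S$ has $M$ jammers, so (S) holds by Cramer's rule.

Since $h_\ell=\theta_\ell/\lambda_\ell$, the jamming reaches the receiver as a form of degree $M-1$ in $w$. There are $b=\binom{K-1}{M-1}$ monomials of that degree. The messages arrive along the $a=K\binom{K-1}{M}$ functions $\lambda_S/\lambda_\ell$ with $\ell\notin S$.

These $a+b$ functions are independent. Indeed, multiply a linear relation by $\lambda_\ell$ and restrict to $\lambda_\ell=0$. This gives $\sum_{S\not\ni\ell}c_{\ell,S}\lambda_S=0$ on that hyperplane. At a nonzero point where the $k$ forms outside $S$ vanish, only $\lambda_S$ survives, so $c_{\ell,S}=0$.

As $a/(a+b)=d$, Lemma~\ref{ach} proves the right side of~\eqref{main}. It also proves achievability in (a) for $M=1$.

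\subsection*{A constant gap against $K-1$ antennas}
Now let $E=1$, $M=K-1$ and $K\ge3$. The scheme above loses $O(L^{(K-2)/(K-1)})$, so we need a different code. Rescale the inputs so that $\ker G_1$ is spanned by $(1,\dots,1)$ and $h_1=1$. Put $\gamma_\ell=1/h_\ell$. We approximate $\gamma$ by an algebraic point. Below, $\Nm$ is the norm of an ideal.

\begin{lemma}\label{field}
There is an integer $b=b(K)\ge1$ with the following property. For almost all $\gamma$ with $\gamma_1=1$, and all large $t\in5\Z$, there are a number field $F\subset\R$, of degree depending only on $K$, and elements $q_1=1,q_2,\dots,q_K$ of $F$ such that:

(i) $|q_\ell-\gamma_\ell|=O(t^{-2Kb})$, and all conjugates of each $q_\ell$ have modulus $\asymp1$.

(ii) If $\fa$ is the fractional ideal $(q_1,\dots,q_K)$, the integral ideals $\fd_\ell=q_\ell\fa^{-1}$ satisfy $\Nm\,\fd_\ell\asymp t^b$, and $\Nm(\fd_i+\fd_j)=O(1)$ for $i\ne j$.
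\end{lemma}

Choose $t$ so that $Q\triangleq t^b$ satisfies $Q^{2K-1}\asymp\sqrt P$. We code over two channel uses. Let $\sigma:(F\otimes\R)^2\to\R^2$ be the map induced by $F\subset\R$.

We use the Siegel--Weil mean value formula for $\mathrm{SL}_2$ over $F$~\cite{Weil}. It provides a random $\mathcal O_F$-lattice $\Lambda\subset(F\otimes\R)^2$ of covolume one such that, for every fractional ideal $\fb$ and every measurable set $\Omega$,
\begin{equation}
\mathbb E\,\big|(\fb\Lambda\setminus\{0\})\cap\Omega\big|=\mathrm{vol}(\Omega)/(\Nm\,\fb)^2 .
\end{equation}
The discriminant of $F$ does not appear here. Apply the formula to $\mathcal O_F$ and to $\fb=\fa^{-1}\prod_\ell\fd_\ell^{-2}$, whose norm is $\asymp Q^{1-2K}$. Each of the following events then has probability at least $3/4$.

(E1) All nonzero vectors of $\Lambda$ have length at least $c$. By Minkowski's second theorem, the Voronoi region $\mathcal V$ of $\Lambda$ then has diameter $O(1)$.

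(E2) For a prescribed constant $C_0$, every nonzero $y\in\fb\Lambda$ with $\|y\|\le C_0$ has $\|\sigma(y)\|\ge c'Q^{1-2K}$, where $c'$ depends on $C_0$.

Fix $\Lambda$ satisfying both. The nested lattice codebook is $\mathcal L=\fa\Lambda\cap\mathcal V$, of size $(\Nm\,\fd_1)^2\asymp Q^2$. User $\ell$ draws $s_{\ell1},\dots,s_{\ell K}$ independently and uniformly from $\mathcal L$. It sets $V_\ell=s_{\ell\ell}$ and sends
\begin{equation}
X_\ell=A\,\sigma\Big(\sum_{i=1}^K s_{\ell i}/q_i\Big).
\end{equation}
The power constraint holds with some $A\asymp\sqrt P$.

By (i), the receiver gets $A\sigma(y)$, plus a bounded error and the noise, where
\[
y=\sum_{\ell,i}\frac{s_{\ell i}}{q_\ell q_i}\in\fb\Lambda .
\]
By (i) and (E1), $\|y\|$ is bounded by a constant, and we take $C_0$ to be twice that constant. By (E2), distinct values of $y$ give points $A\sigma(y)$ at least a constant apart. Hence $H(y|Y)=O(1)$.

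Next, suppose that two input arrays give the same $y$. Let $\delta\in\fa\Lambda$ be the difference of their entries $s_{\ell\ell}$. Isolating the term $\delta/q_\ell^2$ gives
\[
\delta\in\fa\Lambda\ \cap\ \fd_\ell\prod_{j\ne\ell}\fd_j^{-2}\,\fa\Lambda=\mathfrak g^{-1}q_\ell\Lambda ,
\]
where $\mathfrak g=\fd_\ell+\prod_{j\ne\ell}\fd_j^2$ has bounded norm by (ii). So $(\Nm\,\mathfrak g)\delta/q_\ell$ is a bounded vector of $\Lambda$, and (E1) leaves $O(1)$ choices for it. Thus $H(V|y)=O(1)$, and
\begin{equation}\label{rel}
I(V;Y)\ge2K\log Q-O(1).
\end{equation}

\subsection*{Proof of secrecy}
The signal $G_1X$ depends only on the differences $X_\ell-X_1$, and hence only on the vectors $s_{\ell i}-s_{ii}$ with $\ell\ne i$. Given $V$, these are independent, each with entropy $\log|\mathcal L|$. By (E1), $\mathcal L-\mathcal L$ meets $O(1)$ lattice translates of $\mathcal V$. Therefore
\[
I(V;G_1X)\le K(K-1)\log\frac{|\mathcal L-\mathcal L|}{|\mathcal L|}=O(1).
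\]
With~\eqref{rel}, Proposition~\ref{bin} gives $C_\Sigma\ge\frac{K}{2K-1}L-O(1)$. This completes achievability.

\subsection*{Proof of the converse}
Let $\sh$ denote differential entropy. For laws on $\R^N$, realized by independent vectors $U,V$, put
\[
\sd(U,V)=\tfrac1NI(V;U-V)=\tfrac1N[\sh(U-V)-\sh(U)].
\]
This is unchanged by a common nonzero scaling. For independent $U,V,V'$,
\begin{align}
\sd(U,V')&\le\sd(U,V)+\sd(V,V'),\label{tri}\\
\sd(U,V+V')&\le\sd(U,V)+\sd(U,V').\label{kv}
\end{align}
The first follows from $I(V';U-V')\le I(V';U-V,V-V')$ and subadditivity of $\sh$. The second follows from $I(V';U-V-V')\le I(V';U-V')$.

The key lemma says that a signal which nearly aligns with itself under a few generic gains nearly aligns with itself under every gain.

\begin{lemma}\label{rigid}
Let $n\ge1$, and let $\alpha\in\R^n$ satisfy~\eqref{type}. Let $X\in\R^N$ be the sum of a signal of power $O(P)$ and independent standard Gaussian noise. Suppose that $\Delta\ge1$ and that $\sd(X,tX)\le\Delta$ for $t\in\{1,\alpha_1,\dots,\alpha_n\}$. Then for every fixed $t\in\R$ and large $P$,
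\[
\sd(X,tX)=O\big(\Delta L^{1/(n+1)}\big),
\]
uniformly in $N$ and in the law of the signal.
\end{lemma}

Take a code of sum rate $R$ whose Fano and leakage terms are at most one bit per channel use. For a random matrix $S$ with $N$ columns let $\sH(S)=\frac1NI(S;S+Z)$, where $Z$ is independent standard Gaussian noise. We use two facts, also conditionally on $W$. Removing an independent summand does not increase $\sH$. And $\sH(TS)\le\sH(S)+O(1)$ for a fixed matrix $T$, because
\[
I(S;TS+Z'|S+Z)\le\sh(Z'-TZ)-\sh(Z').
\]

Let $\eta_\ell=\sH(\x_\ell)$ and $\mathbf r=\sum_\ell h_\ell\x_\ell$. Reliability and the independence of the users give
\begin{gather}
R+\sH(\mathbf r|W)\le\sH(\mathbf r)+1\le L+O(1),\label{rx}\\
\sH(\mathbf r|W)\ge\sH(\x_\ell|W)-O(1)\ge\eta_\ell-R_\ell-O(1).\label{jam}
\end{gather}
Reliability and secrecy together give
\begin{equation}\label{sec}
R\le\tfrac1NI(\x;\y|\y_e)+2\le\sum_\ell\eta_\ell-\sH(G_e\x)+O(1).
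\end{equation}
Remove from $G_e\x$ the users in any set $I$ of size $k$. The remaining matrix is invertible, so
\begin{equation}\label{basis}
R\le\sum_{\ell\in I}\eta_\ell+O(1).
\end{equation}
Next fix $s\le M<j$, and remove all users above $M$ except $j$. Apply the chain rule starting with row $s$, and condition the other rows on $\x_s$ and $\x_j$. This shows that $\sH(G_e\x)$ is at least $\sH(\x_s+\beta_{e,sj}\x_j)+\sum_{s'\le M,\,s'\ne s}\eta_{s'}$. By~\eqref{sec},
\begin{equation}\label{pair}
\sH(\x_s+\beta_{e,sj}\x_j)-\eta_s\le\sum_{\ell>M}\eta_\ell-R+O(1).
\end{equation}

Let $X_\ell$ be $\x_\ell$ plus independent standard Gaussian noise. For a fixed nonzero vector $(t_\ell)$ we have $\frac1N\sh(\sum t_\ell X_\ell)=\sH(\sum t_\ell\x_\ell)+O(1)$. With $\Delta$ as defined below, write $U\sim V$ when $\sd(U,V)$ and $\sd(V,U)$ are both $O(\Delta)$. By~\eqref{tri}, such relations may be chained a bounded number of times.

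\emph{Theorem~\ref{t1}.} Put $\Delta=\max(1,dL-R)$. By~\eqref{rx} and~\eqref{jam}, the average of $\sum_{\ell\in I}\eta_\ell$ over all $I$ is at most
\[
k(L-R)+\tfrac kKR+O(1)=R+\tfrac kd(dL-R)+O(1).
\]
With~\eqref{basis}, this gives $R\le dL+O(1)$ and completes part (a). It also shows that each of these sums is $R+O(\Delta)$. Comparing sets that differ in one element gives $\eta_\ell=R/k+O(\Delta)$ for all $\ell$.

Now~\eqref{pair} gives $X_s\sim-\beta_{e,sj}X_j$. Put $X=X_1$. The ones in $\beta_1$ show that $X_s\sim X\sim-X_j$ for all $s\le M<j$. Hence $X\sim tX$ for $t=1$ and for every entry $t$ of $\alpha$. If $m\ge1$, Lemma~\ref{rigid} and~\eqref{tri} give $\sd(X,h_\ell X_\ell)=O(\Delta L^{1/(m+1)})$. Adding an independent vector does not decrease $\sh$, so~\eqref{kv} yields
\[
\sH(\mathbf r)\le R/k+O(\Delta L^{1/(m+1)}).
\]
Some user has $R_\ell\le R/2$. For that user, \eqref{rx} and~\eqref{jam} give $\sH(\mathbf r)\ge R/k+R/2-O(\Delta)$. Thus $dL-\Delta\le R=O(\Delta L^{1/(m+1)})$, which proves the left side of~\eqref{main}.

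\emph{Theorem~\ref{t2}.} By~\eqref{rx}, both $\eta_\ell$ and $\sH(\x_\ell+\x_{\ell'})$ are at most $L-R+O(1)$ for distinct helpers $\ell,\ell'$. Taking $I$ among the helpers in~\eqref{basis} gives $R\le\frac k{k+1}L+O(1)$. With $\Delta=\max(1,\frac k{k+1}L-R)$, it also gives $\eta_\ell=L-R+O(\Delta)$ for every helper.

Hence $X_\ell\sim-X_{\ell'}$, and~\eqref{pair} gives $X_s\sim-\alpha_{sj}X_j$ for $2\le s\le M<j$. So Lemma~\ref{rigid} applies to $X=X_2$ with $n=m_1$.

The receiver observes $\x_1+S$, where $S=\sum_{\ell\ge2}\x_\ell+\z$. The eavesdropper can form $\x_1+S'$, where $S'$ is $\sum_jw_j\x_j$ plus Gaussian noise of fixed variance. Both $S$ and $S'$ are independent of $(W,\x_1)$. Realize them independently of each other. By~\eqref{kv} conditioned on $W$, and then by data processing,
\begin{align*}
I(W;\x_1+S)&\le I(W;\x_1+S+S')+\sh(S+S')-\sh(S)\\
&\le I(W;\x_1+S')+\sh(S+S')-\sh(S).
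\end{align*}
Here $\sh(S)\ge\sh(X)-O(N)$. Lemma~\ref{rigid}, \eqref{tri} and~\eqref{kv} give $\sh(S+S')\le\sh(X)+O(N\Delta L^{1/(m_1+1)})$. Therefore $R=O(\Delta L^{1/(m_1+1)})$, and so $\Delta\ge cL^{m_1/(m_1+1)}$.\hfill$\blacksquare$

\section{Conclusion}
For almost all gains, the secure sum capacity stays within a constant of its DoF approximation exactly when there is one eavesdropper with $1$ or $K-1$ antennas. Otherwise the loss is at least a power of $\log P$. We found the exact power for single-antenna eavesdroppers, and for one user with helpers against one multi-antenna eavesdropper. For the sum capacity with $M\ge2$ and $m\ge1$, the exponent lies between $m/(m+1)$ and $m'/(m'+1)$, and its value remains open.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{ach}}
\emph{Separation.} For almost all $(\xi,w)$, every nonzero tuple $\delta$ of integer polynomials of size at most $j$ satisfies
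\begin{equation}\label{sep}
\Big|\sum_i\phi_i(w)\delta_i(\xi)\Big|\ge2^{-Cj^{n+1}} .
\end{equation}
To see this, fix $\xi$ satisfying~\eqref{type} and clear the denominators of the $\phi_i$. The sum becomes a polynomial in $w$ of bounded degree and of norm at least $2^{-O(j^{n+1})}$. On a bounded box, such a polynomial is below $\epsilon$ times its norm only on a set of measure $O(\epsilon^c)$. There are $2^{O(j^{n+1})}$ tuples, so Borel--Cantelli gives~\eqref{sep} for large $C$.

\emph{The code.} We superpose $\nu$ layers, where $\nu$ is a constant fixed below. Put
\[
L_0=\frac{L}{\nu(a+b)},\quad J=\lfloor L_0^{1/(n+1)}\rfloor,\quad q=\lfloor L_0/J^n\rfloor .
\]
Then $J\le q\le2J$ for large $P$. Let $\mathcal P_r$ be the set of integer polynomials with degree less than $J+r$ in each variable and coefficients in $[-2^{q+r},2^{q+r})$. For fixed $r$,
\begin{equation}\label{box}
\log|\mathcal P_r|=L_0+O(J^n).
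\end{equation}
Each symbol is sent as $A2^{-q}\sum_{l=1}^\nu\rho_lp_l(\xi)$, with independent $p_l$ uniform on $\mathcal P_0$. The vector $\rho\in[0,1]^\nu$ is common to all symbols. The power constraint holds with $\log A=L-O(J^n)$. Let $V$ consist of the polynomials of the message symbols.

By (S), eavesdropper $e$ sees a function of the polynomials $u+S_ev$ of each layer. They lie in $\mathcal P_r$ for a fixed $r$. Given $V$, they are independent, each with entropy $\log|\mathcal P_0|$. So the leakage is $O(J^n)$ by~\eqref{box}.

\emph{Decoding.} We use the projection argument of~\cite{Kau}. In one layer, the difference of two received tuples $(y_i)$ lies in $\mathcal B=\mathcal P_r^{a+b}$ for a fixed $r$. For $\delta\in\mathcal B$ let $\hat\delta=2^{-q}\sum_i\phi_i(w)\delta_i(\xi)$. By~\eqref{sep}, $\delta\ne0$ implies $|\hat\delta|\ge\epsilon_0$, where $\epsilon_0=2^{-O(J^{n+1})}$.

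Take $\delta$ uniform on $\mathcal B$ and $1\le j\le J$. Condition on everything except the top $j$ binary digits of those coefficients of $\delta_1$ with degree less than $j$ in each variable. This leaves $2^{j^{n+1}}$ equally likely values of $\hat\delta$, which are $2^{-O(j^{n+1})}$ apart by~\eqref{sep}. Hence
\[
\Pr(|\hat\delta|\le\epsilon)\le C\epsilon^\kappa\quad\text{for all }\epsilon\ge\epsilon_0,
\]
with $C,\kappa>0$ independent of $J$ and $\nu$.

Fix $\nu\ge2/\kappa$. For a uniform element of $\mathcal B^\nu$, let $\mu=\max_l|\hat\delta^{(l)}|$. Then $\Pr(0<\mu\le\epsilon)=O(\epsilon^2)$ for all $\epsilon>0$, so $\mathbb E[\mu^{-1};\mu>0]=O(1)$. For uniform $\rho$ and a fixed nonzero element of $\mathcal B^\nu$, the event $A|\sum_l\rho_l\hat\delta^{(l)}|\le1$ has probability at most $2/(A\mu)$. So for some $\rho$, the number of elements of $\mathcal B^\nu$ in this event is at most
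\[
1+O(|\mathcal B|^\nu/A)=2^{O(J^n)} .
\]
Thus a unit interval contains the noiseless outputs of at most $2^{O(J^n)}$ received tuples. The integer part of the noiseless output has entropy $O(1)$ given $Y$, and the received tuple determines $V$ by (D). Hence
\[
I(V;Y)\ge a\nu L_0-O(J^n),
\]
and Proposition~\ref{bin} finishes the proof.\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{field}}
As in~\cite{DS}, we construct integer equations that nearly vanish at the target and lie in a prescribed congruence class. For the properties of resultants, see~\cite{CLO}.

Let $r=K-1$. Choose a power of two $\delta>K$ so large that $b=r\delta^{r-1}$ and $n=\binom{\delta-1}{r}$ satisfy $n-2\ge4Kb$. Consider systems $f=(f_1,\dots,f_r)$ of forms of degree $\delta$ in $T_1,\dots,T_K$. Let $\mathrm{Res}_\ell(f)$ be the resultant of their restrictions to $T_\ell=0$. These are irreducible homogeneous polynomials of degree $b$ in the coefficients. No two are proportional, since they involve different coefficients.

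So for a Zariski-generic pair of systems $(A,B)$, the polynomials $\rho_\ell(t)=\mathrm{Res}_\ell(tA+B)$ have degree $b$ and are pairwise coprime. Congruence classes are Zariski dense. We can therefore fix such a pair with integer coefficients and with, modulo $5$,
\[
B_1\equiv T_2^\delta-2T_1^\delta,\quad B_s\equiv T_{s+1}^\delta-T_sT_1^{\delta-1}\ \ (2\le s\le r).
\]
Also fix real forms $\bar g_s$ of degree $\delta-K$ such that $\bar f=A+T_1\cdots T_K\,\bar g$ vanishes at $\gamma$, with nonsingular Jacobian in the chart $T_1=1$. This is possible because the values and gradients of the $\bar g_s$ in that chart can be chosen freely at $\gamma$.

\emph{Approximation.} A form $g$ of degree $\delta-K$ has $n$ coefficients $g^{(1)},\dots,g^{(n)}$, the first being that of $T_1^{\delta-K}$. By the Kleinbock--Margulis theorem~\cite{KMa}, for almost all $\gamma$ and every $\epsilon>0$, nonzero integer forms satisfy $|g(\gamma)|\ge c_\epsilon\|g\|^{1-n-\epsilon}$. Put $H=\sqrt t$. The unimodular lattice of vectors
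\[
\big(H^{n-1}g(\gamma),\,g^{(2)}/H,\dots,g^{(n)}/H\big)
\]
then has first minimum at least $H^{-o(1)}$. By Minkowski's second theorem, its covering radius is at most $H^{1/2}$ for large $t$. Thus every bounded real number is within $H^{3/2-n}$ of some $g(\gamma)$ with $\|g\|=O(H^{3/2})=o(t)$.

Round the coefficients of $t\bar g$ to multiples of $5$, and correct the resulting bounded errors at $\gamma$ by five times such forms. We obtain an integer system
\[
f=tA+B+T_1\cdots T_K\,g
\]
with $f\equiv B\pmod5$, $f/t\to\bar f$ and $|f(\gamma)|=O(t^{-2Kb})$. By the inverse function theorem, $f$ has a real zero $q$ with $q_1=1$ and $|q-\gamma|=O(t^{-2Kb})$.

Since $\mathrm{Res}_\ell(\bar f)=\mathrm{Res}_\ell(A)\ne0$, all complex projective zeros of $f$ stay a fixed distance from the coordinate hyperplanes. In particular they are finite in number, and there are at most $\delta^r$ by B\'ezout's theorem. With $F=\Q(q)$, this proves (i).

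\emph{Norms.} Reduce the projective point $q$ modulo a prime above $5$. We get a zero of $B$, at which $T_1\ne0$ and $(T_K/T_1)^{\delta^r}=2$. The polynomial $T^{\delta^r}-2$ is irreducible over $\mathbb F_5$, since $\delta^r$ is a power of two, $2$ is a nonsquare and $5\equiv1\pmod4$. Hence $[F:\Q]=\delta^r$, and the conjugates of $q$ are all the zeros of $f$.

It follows that the integer polynomial $\mathrm{Res}(f,\sum u_\ell T_\ell)$ in $u$ is a rational multiple of the norm of $\sum u_\ell q_\ell$. By Gauss's lemma, that norm has content $\Nm\,\fa$. The coefficient of $u_\ell^{\delta^r}$ in the resultant is $\pm\mathrm{Res}_\ell(f)=\pm\rho_\ell(t)$. If $c_t$ is the content of the resultant, then
\[
\Nm\,\fd_\ell=|\rho_\ell(t)|/c_t .
\]
The polynomials $\rho_i,\rho_j$ are coprime, so $\gcd(\rho_i(t),\rho_j(t))$ is bounded in $t$. Both $c_t$ and $\Nm(\fd_i+\fd_j)$ divide it. This proves (ii).\hfill$\blacksquare$

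\subsection*{Proof of Lemma~\ref{rigid}}
Put $J=\lceil L^{1/(n+1)}\rceil$. Define the \emph{cost} of a real matrix $T$ by
\[
\co(T)=\tfrac1NI(\mathbf X';\mathbf X-T\mathbf X')\ge0,
\]
where all rows of $\mathbf X$ and $\mathbf X'$ are independent copies of $X$. For scalars, $\co(t)=\sd(X,tX)$. We have
\begin{equation}\label{cost}
\co(TS)\le\co(T)+\co(S),\qquad\co(T)\le\sum_{i,j}\co(T_{ij}).
\end{equation}
The first inequality is proved like~\eqref{tri}, from
\[
\mathbf X-TS\mathbf X''=(\mathbf X-T\mathbf X')+T(\mathbf X'-S\mathbf X'').
\]
The second follows from subadditivity over rows and~\eqref{kv}. It is an equality for diagonal $T$.

Consequently $\co(s+t)\le\co(s)+\co(t)+2\co(1)$. Also $\co(-1)\le\co([1\ 1])\le2\co(1)$, and $\co(1/t)=\co(t)-\log|t|$. So for $j\ge1$, a fraction with numerator and denominator at most $2^j$ in modulus costs $O(j\Delta)$. So does a product of $j$ factors $\alpha_i^{\pm1}$.

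\emph{Step 1: if $\tau(p)=O(J)$, then $\co(p(\alpha))=O(J\Delta)$.} Adding the monomials one at a time would give only $O(J^{n+1}\Delta)$. We instead perform many multiplications at once.

Choose an integer $B\asymp J^{1/4}$ with $B^4>\deg p$. Let $\omega$ list the $r=4n$ numbers $\alpha_i^{B^j}$ with $0\le j\le3$. Call an integer polynomial in $r$ variables \emph{admissible} if it has degree less than $B$ in each variable and coefficients bounded by $2^{O(J)}$. Then $p(\alpha)=f(\omega)$ for an admissible $f$. Products and quotients of vectors below are coordinatewise, and $[B]=\{1,\dots,B\}$.

For admissible $g$, the diagonal matrix with entries $g(z\omega)$, $z\in[B]^r$, is the composition of seven linear maps:
\begin{enumerate}
\item Interpolate the input on $[B]^r$ by a polynomial $u(T)$.
\item Replace $u(T)$ by $u(T/\omega)$.
\item Evaluate on $[2B]^r$.
\item Multiply by the values of $g$ on $[2B]^r$.
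\item Interpolate, obtaining $g(T)u(T/\omega)$.
\item Replace $T$ by $\omega T$, obtaining $g(\omega T)u(T)$.
\item Evaluate on $[B]^r$.
\end{enumerate}
Maps 2, 4 and 6 are diagonal, with $O(B^r)$ entries of cost $O(J\Delta)$. Each other map is a product of $r$ matrices that act on one variable at a time. Such a matrix has $O(B^{r+1})$ nonzero entries. By Lagrange's formula, they are fractions with numerator and denominator $2^{O(B\log B)}$. Since $B^2\log B=O(J)$, the total cost is $O(B^rJ\Delta)$ by~\eqref{cost}. The composition is diagonal, so
\begin{equation}\label{avg}
\mathbb E_z\,\co(g(z\omega))=O(J\Delta)
\end{equation}
for $z$ uniform on $[B]^r$.

To pass from this average to $f(\omega)$, let $D_z=\prod_iz_i^B$ and $f_z(T)=D_zf(T/z)$. The coefficients of $f_z$ are integers bounded by some integer $H=2^{O(J)}$. Draw $g$ independently of $z$, with coefficients uniform on the integers of $[-B^rH,B^rH]$. For each $z$, the law of $g+f_z$ is at most $(1+B^{-r})^{B^r}<3$ times the uniform law on the coefficient box of radius $(B^r+1)H$. Costs are nonnegative, so by~\eqref{avg} both $g(z\omega)$ and $(g+f_z)(z\omega)$ have expected cost $O(J\Delta)$. Their difference is $D_zf(\omega)$, and $\co(1/D_z)=O(J\Delta)$. This proves Step~1.

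\emph{Step 2: every fixed $t$ is within $O(2^{-L})$ of a number $2^{-j}p(\alpha)$ with $j,\tau(p)=O(J)$.} Numbers of this form, together with zero, are closed under a bounded number of sums and products.

Let $j$ run over the powers of two up to $2J$. Draw independent polynomials $p_j$, uniform among those with degree less than $j$ in each variable and integer coefficients in $[0,2^j)$. For a large constant integer $C_0$,
\[
s=\tfrac34+\sum_j2^{-C_0j}p_j(\alpha)\in[\tfrac12,1].
\]
By~\eqref{type}, term $j$ takes $2^{j^{n+1}}$ equally likely values, which are $2^{-O(j^{n+1})}$ apart. Hence, for some $\kappa>0$, we have $\Pr(s\in I)\le C|I|^{2\kappa}$ for all intervals with $|I|\ge2^{-2L}$.

We use the following theorem of Bourgain~\cite{Bou}. For every $\kappa>0$ there are an integer $r_0$ and $\epsilon>0$ such that the following holds for all large $|\zeta|$. Let $s_1,\dots,s_{r_0}$ be i.i.d.\ on $[\frac12,1]$, with $\Pr(s_1\in I)\le|I|^\kappa$ whenever $|\zeta|^{-1}\le|I|\le|\zeta|^{-\epsilon}$. Then
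\[
\big|\mathbb E\,e^{2\pi i\zeta s_1\cdots s_{r_0}}\big|\le|\zeta|^{-\epsilon}.
\]

Let $\Sigma$ be the sum of $\lceil2/\epsilon\rceil$ independent differences of two independent such products, formed from copies of $s$. It is bounded. Its characteristic function is nonnegative, and is $O((1+|\zeta|)^{-3})$ for $|\zeta|\le2^{2L}$. Let $U$ be independent of $\Sigma$, with a fixed smooth compactly supported density whose Fourier transform is nonnegative.

By Fourier inversion, the density of $\Sigma+2^{-L}U$ is at least $c$ at zero and has derivative $O(1)$. Here frequencies above $2^{2L}$ are controlled by the rapid decay of the transform of $U$. So the density is positive on a fixed interval around zero, and each point of that interval is within $O(2^{-L})$ of a value of $\Sigma$. Multiplying by a fixed integer proves Step~2.

\emph{Step 3.} Write $t=t_0+t_1$, where $t_0$ is given by Step~2 and $t_1=O(P^{-1/2})$. Step~1 gives $\co(t_0)=O(J\Delta)$. Since $X$ contains independent unit Gaussian noise,
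\[
\co(t_1)\le\tfrac12\log\big(1+O(t_1^2P)\big)=O(1).
\]
Hence $\co(t)=O(J\Delta)$.\hfill$\blacksquare$

\end{document}
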